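\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfB}{\bm{B}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hel}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[4]

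\begin{document}

\title[Minimax Rates in $\delta$-Neighborhoods]{Minimax Rates in $\delta$-Neighborhoods of Brown--Resnick Pareto Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{af12} estimated a spatial tail dependence parameter $\beta$ from $n$ complete sample paths in a $\delta$-neighborhood of a generalized Pareto process. Their rate, $n^{-\delta/(1+2\delta)}$, is the classical one of extreme value statistics and is already available from two sites.

We determine how much complete paths can add. For the Brown--Resnick model on a $d$-dimensional cube with variogram $\beta^2|t|^\alpha$ and standard margins we find the minimax risk up to logarithmic factors, for every $\delta>0$ and uniformly over all grids, from a fixed one to the continuum. If $\alpha<2$, the classical exponent can be improved if and only if $\delta>\alpha/(2d)$, and there is a second transition at $\delta=1+\alpha/d$. If $\alpha=2$, which is the normal model of \citet{dhp06}, it can always be improved. For the original Brown--Resnick process and $\delta=1$ the best exponent is $3/8$ instead of $1/3$, and $n^{1/4}$ sites suffice to reach it. The lower bound uses an approximation of fractional Brownian motion which nearly preserves its exceedance probabilities, but whose scale is carried by few degrees of freedom.
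\end{abstract}

\maketitle

\section{Introduction}

Let $\bfV$ be a \textit{standard generalized Pareto process} (GPP) on a compact index set (\citealp{bhz08,afh13}). For threshold functions $f\le0$ close to zero its survival function is $P(\bfV>f)=E(\inf_t\abs{f(t)}Z(t))$, where $\bfZ$ generates the corresponding max-stable process. Inequalities between functions are pointwise, and bold letters denote processes. We consider the \textit{Brown--Resnick generators} (\citealp{br77,ksh09})
\[
\bfZ_\beta=\exp(\bfY_\beta),\qquad Y_\beta(t)=\beta W(t)-\beta^2\abs t^\alpha/2,\qquad t\in T:=[1,2]^d.
\]
Here $\bfW$ is a continuous centered Gaussian field with $W(0)=0$ and $\Var(W(t)-W(s))=\abs{t-s}^\alpha$. The index $\alpha\in(0,2]$ is known, and $\beta$ ranges over a nondegenerate interval $\Theta=[\beta_-,\beta_+]\subset(0,\infty)$. By stationarity the position of the cube is immaterial. For $\alpha=2$ and $d=1$ we get the normal model of \citet{dhp06}, with the same parameter $\beta$.

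The data are $n$ independent copies of a nonpositive continuous process $\bfX$, indexed either by the grid $T_\ell:=T\cap\ell^{-1}\Z^d$ or by $T_\infty:=T$. The number of sites is of order $N:=\ell^d\le\infty$. Put
\[
S_\beta(f):=E\Big(\inf_{t\in T_\ell}\abs{f(t)}Z_\beta(t)\Big).
\]
Fix $\delta,K>0$ and a small $c_0\in(0,1)$. The \textit{$\delta$-neighborhood} $\mathcal P_\beta$ consists of all distributions of $\bfX$ such that
\begin{equation}\label{C}
\abs{P(\bfX>f)-S_\beta(f)}\le K\norm f_\infty^\delta S_\beta(f)\tag{C}
\end{equation}
for each $f:T_\ell\to[-c_0,0]$ with finitely many discontinuities. This is the condition of \citet{af12}, with a uniform constant. We want to know the minimax risk
\[
\risk(n,N):=\inf_{\widehat\beta}\ \sup_{\beta\in\Theta}\ \sup_{P\in\mathcal P_\beta}E_P\big|\widehat\beta-\beta\big|.
\]

\Citet{dhp06} and \citet{f11} estimated $\beta$ in moving maximum models from finitely many sites. \citet{af12} passed to complete paths. They proved that counting the exceedances above a constant threshold is efficient in the experiment which retains only the minimum of each exceeding path. In all three papers the error is of order $k^{-1/2}$ for $k$ exceedances, and the bias limits it to $n^{-\delta/(1+2\delta)}$. This rate is the best possible for the tail index (\citealp{hw84}) and for the stable tail dependence function (\citealp{dh98}). The normalization $k^{1/2}$ also governs the estimators for Brown--Resnick models of \citet{emks15} and \citet{ekks16}, and the theory for a growing number of sites by \citet{bcev26}.

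If the model holds exactly, on the other hand, a single path determines $\beta$. Infill asymptotics for exactly max-stable processes were developed by \citet{r20} and \citet{cr25}, and \citet{hd13} found large gains from a third site when the process is very smooth. But a tail model holds only approximately, and \eqref{C} permits drastic changes of the fine structure of the paths. The question is how much of their information survives. We know of no earlier answer; the minimax results of \citet{zbmnw23} concern factor models of fixed dimension.

Put $\gamma:=\alpha/(2d)$ if $\alpha<2$, and $\gamma:=0$ if $\alpha=2$. We prove that $\risk(n,\infty)$ equals $n^{-e(\delta)}$ up to logarithmic factors, where
\begin{equation}\label{eq:exponent}
e(\delta):=\begin{cases}
\dfrac{\delta}{1+2\delta},&\delta\le\gamma,\\[2ex]
\dfrac{\delta(1+\gamma)}{(1+\delta)(1+2\gamma)},&\gamma\le\delta\le1+2\gamma,\\[2ex]
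\dfrac{\delta}{2+4\gamma},&\delta\ge1+2\gamma.
\end{cases}
\end{equation}
For $\delta<\gamma$ there is no logarithmic gap. Corollary~\ref{cor:main} gives the complete result, including the dependence on $N$. As in \citet{af12}, the margins are standardized. The rank-based estimators cited above do not need this, and we make no claim for unknown margins.

Section~\ref{sec:tools} evaluates the rate and provides a moment bound and a wavelet expansion. In Section~\ref{sec:estimation} we construct an estimator from quadratic variations of the exceedances. In Section~\ref{sec:lower} we show that no estimator does essentially better. The main step there is Proposition~\ref{prop:radii}.

By $C$ we denote positive constants which may change from line to line and depend only on $d,\alpha,\delta,K,\Theta$. In particular, they do not depend on $n$ or $\ell$. For a random variable (rv), $\norm\cdot_p$ is its $L_p$-norm. We put $H:=\alpha/2$.

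\section{Auxiliary Results}\label{sec:tools}

We first check that the neighborhoods contain the most natural example. Note that
\begin{equation}\label{eq:S}
C^{-1}\inf\abs f\le S_\beta(f)\le\inf\abs f.
\end{equation}

\begin{exam}\upshape\label{ex:msp}
The standard Brown--Resnick process $\bm\eta$ satisfies \eqref{C} with $\delta=1$ and some $K$. It is the maximum of a Poisson process of functions. The expected numbers of those which exceed $f$ everywhere, at a given site $t$, and somewhere are $S_\beta(f)$, $\abs{f(t)}$ and at most $C\norm f_\infty$. If $\bm\eta>f$, then either one function exceeds $f$ everywhere, or one exceeds it at $t$ and another one somewhere. Hence $1-e^{-S_\beta(f)}\le P(\bm\eta>f)\le S_\beta(f)+C\abs{f(t)}\norm f_\infty$. Now take the infimum over $t$ and use \eqref{eq:S}.
\end{exam}

For a threshold level $c$ and an effective number $m$ of sites put
\[
r_1:=c^\delta m^\gamma,\qquad r_2:=(ncm)^{-1/2},\qquad r_3:=\big(c^\delta m^{2\gamma}/(nc)\big)^{1/2}.
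\]
These will be the bias, the standard deviation in the exact model, and the additional standard deviation permitted by \eqref{C}. Note that $r_3\le r_2$ if and only if $c^\delta m^{1+2\gamma}\le1$. Define
\[
r(n,N):=\inf\set{\max(r_1,r_2,r_3):\ 1/n\le c\le1,\ 1\le m\le N},
\]
where the restriction $m\le N$ is dropped if $\alpha=2$.

\begin{lemma}\label{lem:rate}
We have $n^{-\delta}\le r(n,N)\le n^{-\delta/(1+2\delta)}$ and $r(n,\infty)=n^{-e(\delta)}$. If $\alpha<2$ and $\delta>\gamma$, then
\[
r(n,N)=\big(n^{\delta}N^{\delta-\gamma}\big)^{-1/(1+2\delta)}\qquad\text{for }N\le N_n^*:=n^{\delta/((1+\delta)(1+2\gamma))}.
\]
If, in addition, $\delta\le1+2\gamma$, then $r(n,N)=r(n,\infty)$ for $N\ge N_n^*$.
\end{lemma}

\begin{proof}
Clearly $r_1\ge n^{-\delta}$. The maximum of $r_1,r_2,r_3$ dominates the weighted geometric means
\begin{align*}
(r_1r_2^{2\delta})^{1/(1+2\delta)}&=(n^{\delta}m^{\delta-\gamma})^{-1/(1+2\delta)},\\
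(r_1r_2^{2\gamma})^{1/(1+2\gamma)}&=(n^{-\gamma}c^{\delta-\gamma})^{1/(1+2\gamma)},\\
(r_3r_2^{2\gamma})^{1/(1+2\gamma)}&=(nc)^{-1/2}c^{\delta/(2+4\gamma)}.
\end{align*}
For $m\le N_n^*$ it equals the first mean at $c=(nm^{1+2\gamma})^{-1/(1+2\delta)}$. With $m=1$ this gives the general upper bound and the case $\delta\le\gamma$, and with $m=N$ the formula for $N\le N_n^*$.

If $\gamma<\delta\le1+2\gamma$, put $c^*:=n^{-1/(1+\delta)}$. The second mean is at least $n^{-e(\delta)}$ for $c\ge c^*$, and the third one is for $c\le c^*$. If $\delta>1+2\gamma$, the third mean is at least $n^{-e(\delta)}$ for all $c\ge c^*:=1/n$. In both cases the maximum equals $n^{-e(\delta)}$ at $c=c^*$, $m=c^{-\delta/(1+2\gamma)}$. In the first case this $m$ is $N_n^*$.
\end{proof}

Next we turn \eqref{C} into a bound for expectations. On the event $\set{\bfX>-c}$ we use the log-excess $\bm y:=\log(c/\abs{\bfX})>0$. Put
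\[
w_\beta:=\inf_{t\in T_\ell}Z_\beta(t),\qquad \nu_\beta(\varphi):=E\int_0^{w_\beta}\varphi(\bfY_\beta-\log u)\,du.
\]
If $\varphi$ depends only on increments, then $\nu_\beta(\varphi)=E(w_\beta\varphi(\bfY_\beta))$. For a smooth function $\varphi$ of the values at a finite set $F\subset T_\ell$ let
\[
\cV(\varphi):=\sum_{I\subset F}\int_{[0,\infty)^I}\abs{\partial_I\varphi(z_I,0)}e^{-\norm{z_I}_\infty/2}\,dz_I,
\]
where $\partial_I=\prod_{t\in I}\partial_t$ and the term for $I=\emptyset$ is $\abs{\varphi(0)}$.

\begin{lemma}\label{lem:transfer}
For $P\in\mathcal P_\beta$, $0<c\le c_0$ and $\cV(\varphi)<\infty$ we have
\[
\abs{c^{-1}E(\varphi(\bm y);\,\bfX>-c)-\nu_\beta(\varphi)}\le Kc^\delta\cV(\varphi).
\]
For a product $\varphi\varphi'$ of two such functions the bound holds with $Kc^\delta\cV(\varphi)\cV(\varphi')$.
\end{lemma}

\begin{proof}
The event $\set{\bfX>-c,\ \bm y_I>z_I}$ equals $\set{\bfX>f}$, where $f(t)=-ce^{-z_t}$ on $I$ and $f=-c$ elsewhere. Moreover, $c^{-1}S_\beta(f)=\nu_\beta(1(y_I>z_I))\le e^{-\norm{z_I}_\infty}$. The error for this indicator is therefore at most $Kc^\delta e^{-\norm{z_I}_\infty}$. We also see that each coordinate of $\bm y$ is a.s.\ finite. The first assertion follows from Fubini's theorem and the identity
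\[
\varphi(y)=\sum_{I\subset F}\int_{[0,\infty)^I}\partial_I\varphi(z_I,0)\,1(y_I>z_I)\,dz_I .
\]
The product of two such indicators is again of this form, and $\max(\norm z_\infty,\norm{z'}_\infty)\ge(\norm z_\infty+\norm{z'}_\infty)/2$. This yields the second assertion.
\end{proof}

For the rest of this section let $\alpha<2$. We use a wavelet expansion of $\bfW$ as in \citet{bjr97}. The tensor product Meyer wavelets
\[
\psi_\lambda=2^{jd/2}\psi_e(2^j\cdot-k),\qquad\lambda=(j,k,e)\in\Z\times\Z^d\times\set{1,\dots,2^d-1},
\]
are a real orthonormal basis of $L_2(\R^d)$, and $\hat\psi_e$ is smooth with support in $\set{2\pi/3\le\abs\omega_\infty\le8\pi/3}$ (\citealp{m92}). We call $j$ the \textit{level} of $\lambda$. The rv $W(t)$ is the white noise integral of the function $\mathcal K_t$ with Fourier transform $c_H(e^{-\mathrm i\omega\cdot t}-1)\abs\omega^{-H-d/2}$, where $c_H>0$ is a constant. Consequently
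\begin{equation}\label{eq:wavelet}
W(t)=\sum_\lambda\xi_\lambda g_\lambda(t),\qquad g_\lambda(t):=\langle\mathcal K_t,\psi_\lambda\rangle=2^{-jH}\big(\Psi_e(2^jt-k)-\Psi_e(-k)\big),
\end{equation}
with independent standard normal $\xi_\lambda$. The $\Psi_e$ are Schwartz functions, since $\hat\Psi_e=c_H\abs\omega^{-H-d/2}\hat\psi_e$.

Put $l_\lambda:=\log^{1/2}(2+\abs j+\abs k)$ and $\Gamma:=\sup_\lambda\abs{\xi_\lambda}/l_\lambda$. A union bound gives
\begin{equation}\label{eq:Gamma}
P(\Gamma>x)\le Ce^{-x^2/C},\qquad x\ge0.
\end{equation}
This holds for \textit{any} joint distribution of standard normal $\xi_\lambda$. For an integer $b\ge2$ let $L:=2^b$ and $J:=J_0b$, where $J_0$ is a sufficiently large integer constant, and put
\[
\Lambda_0:=\set{\lambda:-J\le j\le b,\ k\in[-4L,4L)^d},\qquad
\Lambda_1:=\set{\lambda:b<j\le J,\ k\in[-2^{j+2},2^{j+2})^d}.
\]

\begin{lemma}\label{lem:wavelet}
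The following assertions hold uniformly for $s,t\in T$.
\begin{itemize}
\item[(i)] The sum of $\abs{g_\lambda(t)}$ over level $j$ is at most $C\min(2^{-jH},2^{j(1-H)})$. For $l_\lambda\abs{g_\lambda(t)}$ this holds with the additional factor $(1+\abs j)^{1/2}$.
\item[(ii)] $\sum_{\lambda\notin\Lambda_0}l_\lambda\abs{g_\lambda(t)}\le Cb^{1/2}L^{-H}$ and $\sum_{\lambda\notin\Lambda_0\cup\Lambda_1}l_\lambda\abs{g_\lambda(t)}\le CL^{-d-\alpha}$.
\item[(iii)] The part $\bfB_i$ of the series \eqref{eq:wavelet} with levels $i$ and $i+1$ satisfies
\[
\Var(B_i(t)-B_i(s))\ge C^{-1}2^{-i\alpha}\min\big(1,4^i\abs{t-s}^2\big).
\]
\item[(iv)] $\abs t^\alpha=\sum_\lambda\mu_\lambda g_\lambda(t)$, where $\sum_\lambda\mu_\lambda^2<\infty$ and $\abs{\mu_\lambda}\le C2^{-j(d+\alpha)}$ for $j\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the rapid decay of $\Psi_e$, together with the mean value theorem if $j<0$. If $\abs k_\infty\ge4\max(2^j,L)$, then $\abs{2^jt}_\infty\le\abs k_\infty/2$, and so $\abs{g_\lambda(t)}\le C_p\min(2^{-jH},2^{j(1-H)})\abs k^{-p}$ for every $p$. These indices contribute $O(L^{-d-\alpha})$ to the sums in (ii). By (i), the same is true of the levels $\abs j>J$ if $J_0$ is large, and the levels $j>b$ contribute $O(b^{1/2}L^{-H})$. This proves (ii).

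Let $\mathcal S:=\set{4\pi/3<\abs\omega_\infty<8\pi/3}$. A function with spectrum in $2^i\mathcal S$ lies in the closed span of the wavelets of levels $i$ and $i+1$. By Plancherel's theorem, the variance in (iii) is therefore at least
\[
C^{-1}2^{-i\alpha}\int_{\mathcal S}\abs{e^{\mathrm i\omega\cdot x}-1}^2d\omega,\qquad x=2^i(t-s).
\]
The integral is continuous and positive for $x\ne0$, is of exact order $\abs x^2$ near zero, and has a positive limit at infinity. This proves (iii).

Finally, choose a smooth compactly supported $v$ with $v(0)=0$ and $v(t)=\abs t^\alpha$ on $T$. Define $\mu\in L_2(\R^d)$ by $\hat\mu=c_H^{-1}\abs\omega^{H+d/2}\hat v$. Then $\langle\mathcal K_t,\mu\rangle=v(t)$ and $\hat\mu$ decays rapidly, so that (iv) holds with $\mu_\lambda=\langle\mu,\psi_\lambda\rangle$.
\end{proof}

\section{Estimation of $\beta$ by Quadratic Variations}\label{sec:estimation}

Suppose first that $\alpha<2$. We use differences of higher order $q:=d+1$, following \citet{il97}. Let $\ell\ge\ell_0$, where $\ell_0\ge2q$ is a large constant. Choose a spacing $\rho\le1/\ell_0$, which has to be a multiple of $1/\ell$ if $\ell<\infty$, and put $m:=\rho^{-d}$. Then $\rho^{-H}=m^\gamma$. With $e_1$ the first unit vector, the set $T'$ of all $t\in(1,\dots,1)+\rho\Z^d$ such that $t,t+q\rho e_1\in T$ has cardinality of order $m$. For $t\in T'$ put
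\[
x_t(y):=\rho^{-H}\big(y(t+l\rho e_1)-y(t)\big)_{1\le l\le q},\qquad
\nabla_ty:=c_q\rho^{-H}\sum_{l=0}^q(-1)^l\binom ql y(t+l\rho e_1).
\]
The constant $c_q$ is chosen such that $\Var(\nabla_t\bfW)=1$. Note that $\nabla_ty$ is a fixed linear function of $x_t(y)$. Let $\phi:\R^q\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. We define the plain and the truncated quadratic variation by
\[
Q^\circ(y):=\frac1{\abs{T'}}\sum_{t\in T'}(\nabla_ty)^2,\qquad
Q(y):=\frac1{\abs{T'}}\sum_{t\in T'}(\nabla_ty)^2\phi\Big(\frac{x_t(y)}{\log n}\Big).
\]
Conditioning on an exceedance changes the mean of $Q^\circ$, so we calibrate with
\[
M(\beta):=E(w_\beta Q^\circ(\bfY_\beta))/E(w_\beta).
\]
Let $\tau(n)$ be the number of observations with $\bfX^{(i)}>-c$, and let $\bar Q$ be the average of $Q(\bm y^{(i)})$ over these observations. Our estimator is
\[
\widehat\beta_{c,m}:=\mathop{\rm argmin}_{\beta\in\Theta}\abs{M(\beta)-\bar Q},
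\]
with $\widehat\beta_{c,m}:=\beta_-$ if $\tau(n)=0$.

\begin{lemma}\label{lem:Q}
If $\ell_0$ is large enough and $n\ge3$, then
\begin{itemize}
\item[(i)] $M$ is continuous and $M(\beta')-M(\beta)\ge\beta_-(\beta'-\beta)$ for $\beta<\beta'$ in $\Theta$,
\item[(ii)] $\norm{Q^\circ(\bfY_\beta)-M(\beta)}_4\le Cm^{-1/2}$ and $\norm{Q(\bfY_\beta)-Q^\circ(\bfY_\beta)}_4\le Ce^{-(\log n)^2/C}$,
\item[(iii)] each term $\varphi$ of the sum defining $Q$ satisfies $\cV(\varphi)\le Cm^\gamma\log^2n$.
\end{itemize}
\end{lemma}

\begin{proof}
The covariance of $\nabla_t\bfW$ and $\nabla_{t+\rho k}\bfW$ is a constant multiple of a difference of order $2q$ of $\abs\cdot^\alpha$ at $k\in\Z^d$. It is thus $O((1+\abs k)^{\alpha-2q})$, which is square summable. Hence $Q^\circ(\bfW)$ has mean one and variance $O(1/m)$. The drift satisfies $\nabla_t\abs\cdot^\alpha=O(\rho^{q-H})=O(1/m)$. Since the $L_4$- and $L_2$-norms of quadratic Gaussian polynomials are comparable, we obtain
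\[
Q^\circ(\bfY_\beta)=\beta^2+\beta^2E_1+\beta^3E_2+\beta^4E_3,\qquad\norm{E_i}_4\le Cm^{-1/2},
\]
where the $E_i$ do not depend on $\beta$. As $\norm{\bfW}_\infty$ has Gaussian tails, we also have $E(w_\beta)\ge1/C$, $\norm{w_\beta}_2\le C$ and $\norm{w_\beta-w_{\beta'}}_2\le C\abs{\beta-\beta'}$. Consequently both the supremum and the Lipschitz constant of $M(\beta)-\beta^2$ are $O(m^{-1/2})$. Since $m\ge\ell_0^d$, this gives (i) and the first part of (ii). The second part holds because $x_t(\bfY_\beta)$ is Gaussian with bounded mean and covariance.

For (iii) put $a:=\rho^H\log n$, and let $F$ be the set of the $q+1$ sites on which $\varphi$ depends. Then $\abs{\partial_I\varphi}\le Ca^{-\abs I}\log^2n$, and on the support of $\varphi$ any two coordinates differ by at most $Ca$. If $I\ne F$, one coordinate is zero, and the integral in $\cV(\varphi)$ extends over a set of volume $O(a^{\abs I})$. If $I=F$, the integral of $e^{-\norm z_\infty/2}$ over the support is $O(a^q)$. Hence $\cV(\varphi)\le C(1+1/a)\log^2n$.
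\end{proof}

For $\alpha=2$ a single second difference suffices. Take $t=(1,\dots,1)$, an admissible spacing $\rho\in[1/3,1/2]$, and
\begin{equation}\label{eq:smith}
Q(y):=-\rho^{-2}\big(y(t)-2y(t+\rho e_1)+y(t+2\rho e_1)\big),\qquad M(\beta):=\beta^2.
\end{equation}
As $\bfW$ is now linear, $Q(\bfY_\beta)=M(\beta)$ holds exactly. Moreover, $\cV(Q)\le C$.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,2]$. For all large $n$ and all $\ell_0\le\ell\le\infty$,
\[
\risk(n,N)\le C\min\Big(r(n,N)(\log n)^{2+2\delta},\ n^{-\delta/(1+2\delta)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\alpha<2$, $P\in\mathcal P_\beta$, $n^{-1}\log^2n\le c\le c_0$ and $Kc^\delta\le1/2$. Put $\kappa:=m^\gamma\log^2n$, and write $\epsilon_n$ for terms of order $e^{-(\log n)^2/C}$. The function $Q-M(\beta)$ is an average of functions $\varphi$ with $\cV(\varphi)\le C\kappa$, and its square is an average of products of two such functions. By Lemmas \ref{lem:transfer} and \ref{lem:Q}, the rv $\zeta_i:=1(\bfX^{(i)}>-c)(Q(\bm y^{(i)})-M(\beta))$ satisfy
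\[
\abs{E\zeta_i}\le Cc(c^\delta\kappa+\epsilon_n),\qquad E\zeta_i^2\le Cc(m^{-1}+c^\delta\kappa^2+\epsilon_n).
\]
The rv $\tau(n)$ is binomial with mean at least $nc/C$. It falls below half its mean with probability at most $\epsilon_n$. Otherwise Lemma~\ref{lem:Q}(i) gives
\[
\big|\widehat\beta_{c,m}-\beta\big|\le C\abs{\bar Q-M(\beta)}\le\frac C{nc}\Big|\sum_{i\le n}\zeta_i\Big|.
\]
Consequently
\begin{equation}\label{eq:riskbound}
E\big|\widehat\beta_{c,m}-\beta\big|\le C\bigg(c^\delta\kappa+\Big(\frac{m^{-1}+c^\delta\kappa^2}{nc}\Big)^{1/2}+\epsilon_n\bigg).
\end{equation}
Take $(c,m)$ attaining $r(n,N)$ within a factor two. Then $c\to0$ uniformly in $N$, and $\epsilon_n=o(r(n,N))$, by Lemma~\ref{lem:rate}. Since $1\le m\le N$, there is an admissible $\rho$ with $\rho^{-d}$ of the order of $m$. Raising $c$ to $n^{-1}\log^2n$, if necessary, increases $\max(r_1,r_2,r_3)$ at most by the factor $(\log n)^{2\delta}$. This proves the first bound.

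For the second one choose $\rho\in[1/(2\ell_0),1/\ell_0]$ and use $Q^\circ$ in place of $Q$. Its terms are quadratic polynomials with bounded coefficients, so \eqref{eq:riskbound} holds with $\kappa=1$. Now take $c=n^{-1/(1+2\delta)}$.

If $\alpha=2$, the same argument applied to \eqref{eq:smith} yields \eqref{eq:riskbound} with $\kappa=1$ and without the term $m^{-1}$. Both bounds follow.
\end{proof}

\section{Least Favorable Processes}\label{sec:lower}

We have to find two distributions with different parameters which are hard to distinguish, although each satisfies \eqref{C} for \textit{all} threshold functions. We first reduce this problem to a single threshold level.

Call a continuous random field $\bfY$ on $T$ \textit{tame} if $P(\norm{\bfY}_\infty>x)\le Ce^{-x^2/C}$, $x\ge0$. All fields constructed below are tame with a common constant. For $\alpha<2$ this follows from \eqref{eq:Gamma} and Lemma~\ref{lem:wavelet}, and for $\alpha=2$ it is obvious.

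Fix a smooth $\chi\ge0$ with support in $[-1,1]$ and $\sum_{i\in\Z}\chi(\cdot+i)=1$, and let $G(x):=\int_{-\infty}^xe^z\chi(z)\,dz$. For finite $F\subset T$ and $h\in\R^F$ put $\pi(h):=\min(1,e^{(2+\delta)\min h})$. We compare fields by the pseudometric
\[
\dist(\bfY,\bfY'):=\sup_{F,h}\frac1{\pi(h)}\Big|EG\big(\min_F(\bfY+h)\big)-EG\big(\min_F(\bfY'+h)\big)\Big|.
\]
The function $G$ and its derivatives are bounded and vanish on $(-\infty,-1]$. For tame $\bfY$ we have
\begin{equation}\label{eq:weight}
P\big(\min_F(\bfY+h)\ge-1\big)^{1/2}\le P\big(\norm{\bfY}_\infty\ge-1-\min h\big)^{1/2}\le C\pi(h).
\end{equation}
The Cauchy--Schwarz inequality thus implies for tame fields
\begin{equation}\label{eq:coupling}
\dist(\bfY,\bfY')\le C\big(E\norm{\bfY-\bfY'}_\infty^2\big)^{1/2}.
\end{equation}

Given fields $\bfY^{[i]}$, $i\ge1$, let $(I,U)$ be independent of them with
\[
P(I=i,\,U\in du)=\chi(i+\log u)\,du,\qquad i\ge1,\ 0<u<1.
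\]
The remaining probability is assigned to $I=0$. Put
\begin{equation}\label{eq:X}
\bfX:=-U\exp\big(-\bfY^{[I]}\big)\quad\text{if }I\ge1,\qquad\bfX:=-1\quad\text{if }I=0.
\end{equation}

\begin{lemma}\label{lem:glue}
There is a constant $\eta>0$ such that the following holds whenever $c_0\le\eta$. If $\dist(\bfY^{[i]},\bfY_\beta)\le\eta e^{-i\delta}$ for all $i\ge1$, then the restriction of $\bfX$ to any $T_\ell$, $\ell\le\infty$, satisfies \eqref{C}.
\end{lemma}

\begin{proof}
Let $x:=\inf\abs f$. If $x=0$, both terms on the left of \eqref{C} vanish. Otherwise put $h:=\log\abs f$. Integrating over $U$ we obtain
\[
P(\bfX>f)=\sum_{i\ge1}e^{-i}EG\big(\inf(\bfY^{[i]}+h+i)\big),\qquad
S_\beta(f)=\sum_{i\in\Z}e^{-i}EG\big(\inf(\bfY_\beta+h+i)\big).
\]
The infima are limits of minima over finite sets, which increase to a countable dense subset of $T_\ell$ containing the discontinuities of $f$. With $\Upsilon:=\inf(\bfY_\beta+h)$, the terms $i\le0$ add up to at most $E(e^\Upsilon;\Upsilon\ge-1)\le CEe^{(2+\delta)\Upsilon}\le Cx^{2+\delta}$. Therefore
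\[
\abs{P(\bfX>f)-S_\beta(f)}\le\eta\sum_{i\in\Z}e^{-i(1+\delta)}\min\big(1,(xe^i)^{2+\delta}\big)+Cx^{2+\delta}\le C(\eta+c_0)x^{1+\delta}.
\]
The assertion follows from \eqref{eq:S}.
\end{proof}

A coupling bound like \eqref{eq:coupling} will account for the bias $r_1$. For $r_3$ we need second derivatives of the minimum. We control them by smoothing and Gaussian integration by parts, a device of \citet{c05}; see also \citet{cck15}. Fix $F$ and $h$, and put for $\theta>0$
\[
\Phi(y):=G\Big(-\frac1\theta\log\sum_{t\in F}e^{-\theta(y(t)+h(t))}\Big),\qquad
p_t:=\frac{e^{-\theta(y(t)+h(t))}}{\sum_{s\in F}e^{-\theta(y(s)+h(s))}}.
\]
The argument of $G$ is at most $\min_F(y+h)$ and tends to it as $\theta\to\infty$. With $G'\ge0$ and $G''$ evaluated at this argument, the Hessian of $\Phi$ is
\begin{equation}\label{eq:hessian}
\Phi''(v,v')=G''\sum_{s,t}p_sp_t\,v(s)v'(t)-\frac\theta2G'\sum_{s,t}p_sp_t\,(v(s)-v(t))(v'(s)-v'(t)).
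\end{equation}

\begin{lemma}\label{lem:curvature}
Let $\bfY=\bfB+\bfY'$ be tame and let $u\ge0$ be a rv. Suppose that $\bfB$ is a centered Gaussian field, independent of $(\bfY',u)$, with $\sigma:=(E\norm{\bfB}_\infty^4)^{1/4}\le C$. Then, with $G'$ and $p$ evaluated at $\bfY$, we have uniformly in $F$, $h$ and $\theta$
\[
E\Big(u\,\theta G'\sum_{s,t}p_sp_t\Var(B(s)-B(t))\Big)\le C\sigma\norm u_4\pi(h).
\]
\end{lemma}

\begin{proof}
Gaussian integration by parts, conditional on $(\bfY',u)$, and \eqref{eq:hessian} give
\begin{align*}
E\Big(uG'\sum_tp_tB(t)\Big)={}&E\Big(uG''\sum_{s,t}p_sp_t\Cov(B(s),B(t))\Big)\\
&-\frac12E\Big(u\,\theta G'\sum_{s,t}p_sp_t\Var(B(s)-B(t))\Big).
\end{align*}
The expectation in question is thus at most $2E(u(G'\norm{\bfB}_\infty+\abs{G''}\sigma^2))$. Now apply H\"older's inequality and \eqref{eq:weight}.
\end{proof}

We come to the central construction. Let $\alpha<2$ and $L=2^b$. Partition $\Lambda_1$ into the \textit{blocks}
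\[
A=\set{(j,k,e):\ k\in Lz+\set{0,\dots,L-1}^d,\ 1\le e<2^d},
\]
each given by a level $j$ and a vector $z\in\Z^d$. Blocks with the same $j$ and the same $z$ modulo $2$ form a \textit{class}. There are at most $Cb$ classes. The positions $k$ in two different blocks of one class are more than $L$ apart in the maximum norm.

Write $(\xi_\lambda)_{\lambda\in A}=R_A(D_\lambda)_{\lambda\in A}$ in polar coordinates. The radius $R_A$ is chi distributed with $\abs A=(2^d-1)L^d$ degrees of freedom, and it is independent of the direction, which is uniform on the unit sphere. Now \textit{give all blocks of a class one common radius}, with this chi distribution and independent of everything else. The directions and the coefficients outside $\Lambda_1$ stay as they are. Denote the new coefficients by $\tilde\xi_\lambda$ and put
\[
\widetilde Y_\beta(t):=\beta\sum_\lambda\tilde\xi_\lambda g_\lambda(t)-\beta^2\abs t^\alpha/2.
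\]
Each block is still exactly Gaussian, but a whole class now tells no more about the scale than a single block. Exceedance probabilities hardly notice the change.

\begin{prop}\label{prop:radii}
We have $\dist(\widetilde{\bfY}_\beta,\bfY_\beta)\le CbL^{-d-\alpha}$ for $\beta\in\Theta$.
\end{prop}

\begin{proof}
We change one class at a time, in order of decreasing level. Consider the step for a class of level $j$, and put $i:=j-b\ge1$. Since $b\ge2$, the levels $i$ and $i+1$ have not been touched yet. The field $\bfB_i$ of Lemma~\ref{lem:wavelet} is therefore Gaussian and independent of all other coefficients.

Let $\vartheta$ be the smooth increasing function which maps the standard normal distribution to our chi distribution. The Gaussian isoperimetric inequality, applied to balls, says that $\vartheta^{-1}(x+a)\ge\vartheta^{-1}(x)+a$ for $x,a>0$. Hence $0\le\vartheta'\le1$. For $x\in[0,1]$ give the blocks of the class the radii $\vartheta(\zeta_A)$, where the $\zeta_A$ are jointly standard normal with common correlation $x$. The step leads from $x=0$ to $x=1$. Each coefficient remains standard normal on the way, so the intermediate fields $\bfY$ are tame.

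The derivative of $\bfY$ with respect to $\zeta_A$ is
\[
v_A:=\beta\vartheta'(\zeta_A)\sum_{\lambda\in A}D_\lambda g_\lambda,
\]
which does not depend on $\zeta_{A'}$ for $A'\ne A$. On the density of $(\zeta_A)$ the operator $\partial_x$ acts like $\frac12\sum_{A\ne A'}\partial_A\partial_{A'}$. Integration by parts thus yields
\begin{equation}\label{eq:interpolation}
\frac d{dx}E\Phi(\bfY)=\frac12E\sum_{A\ne A'}\Phi''(v_A,v_{A'}),\qquad0<x<1.
\end{equation}

Let $u$ be the maximum of $D_\lambda^2$ over the class, which has at most $C2^{jd}$ indices. The spherical cap bound $P(D_\lambda^2>a)\le2e^{-a\abs A/2}$ and Lemma~\ref{lem:wavelet}(i) give
\begin{equation}\label{eq:u}
\norm u_4\le CjL^{-d},\qquad\sum_A\abs{v_A(t)}\le Cu^{1/2}2^{-jH}.
\end{equation}
Fix $s,t\in T$ and put $z_A:=\abs{v_A(s)-v_A(t)}$. We claim that
\begin{equation}\label{eq:cross}
\sum_{A\ne A'}z_Az_{A'}\le Cu\,2^{-j\alpha}\min\big(1,4^i\abs{s-t}^2\big).
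\end{equation}
If $2^j\abs{s-t}>L/4$, this follows from \eqref{eq:u}. Otherwise, note that at most one block $A_0$ of the class contains a position with $\abs{k-2^jt}_\infty\le L/2$. For all other blocks, $k$ has distance at least $\abs{k-2^jt}_\infty/2>L/4$ from the segment joining $2^js$ and $2^jt$. The mean value theorem and the rapid decay of the gradient of $\Psi_e$ imply
\[
\sum_Az_A\le Cu^{1/2}2^{-jH}2^j\abs{s-t},\qquad
\sum_{A\ne A_0}z_A\le Cu^{1/2}2^{-jH}2^j\abs{s-t}L^{-2}.
\]
The left side of \eqref{eq:cross} is at most twice the product of these sums. As $2^j/L=2^i$, the claim follows.

By Lemma~\ref{lem:wavelet}(iii), the right side of \eqref{eq:cross} is at most $CuL^{-\alpha}\Var(B_i(s)-B_i(t))$. Insert \eqref{eq:hessian} into \eqref{eq:interpolation}. We bound the term with $G''$ by \eqref{eq:u} and \eqref{eq:weight}. To the term with $G'$ we apply Lemma~\ref{lem:curvature} with $\bfB=\beta\bfB_i$, for which $\sigma\le Ci^{1/2}2^{-iH}$ by Lemma~\ref{lem:wavelet}(i). This gives
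\[
\Big|\frac d{dx}E\Phi(\bfY)\Big|\le CjL^{-d}\big(2^{-j\alpha}+L^{-\alpha}i^{1/2}2^{-iH}\big)\pi(h)
\le C(b+i)i^{1/2}2^{-iH}L^{-d-\alpha}\pi(h).
\]
The bound is free of $\theta$. Integrate over $x$, let $\theta\to\infty$, and sum over the $2^d$ classes of each level and over $i\ge1$.
\end{proof}

Let $\beta_0:=\beta_-$ and $\beta_1:=\beta_0+\Delta\in\Theta$. Write $\Hel^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. We say that a pair $(\bfY^0,\bfY^1)$ of fields has \textit{error} $\varepsilon$ and \textit{information} $\iota$ if $\dist(\bfY^l,\bfY_{\beta_l})\le\varepsilon$ for $l=0,1$, and if the distributions of their restrictions to $T_\ell$ satisfy $\Hel^2\le\iota\Delta^2$.

\begin{prop}\label{prop:pairs}
Let $\alpha<2$ and $m\ge1$. There are pairs with
\begin{itemize}
\item[(a)] error $C\Delta$ and information $0$,
\item[(b)] error $0$ and information $CN$,
\item[(c)] error $C\Delta m^{-\gamma}\log^{1/2}(2m)$ and information $Cm\log(2m)$,
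\item[(d)] error $Cm^{-1-2\gamma}\log(2m)$ and information $Cm\log(2m)$.
\end{itemize}
Parts \textup{(a)} and \textup{(d)} also hold for $\alpha=2$.
\end{prop}

\begin{proof}
For (a) take $\bfY^0=\bfY^1=\bfY_{\beta_0}$ and use \eqref{eq:coupling}.

Let $\alpha<2$. By Lemma~\ref{lem:wavelet}(iv) we have $\bfY_\beta=\sum_\lambda a_\lambda(\beta)g_\lambda$ with $a_\lambda(\beta):=\beta\xi_\lambda-\beta^2\mu_\lambda/2$. Computing the Kullback--Leibler divergence shows that the two normal distributions on $\R^p$ with means $-\beta_l^2\mu'/2$ and covariance matrices $\beta_l^2\,\mathrm{Id}$ satisfy
\begin{equation}\label{eq:KL}
\Hel^2\le C\big(p+\abs{\mu'}^2\big)\Delta^2.
\end{equation}
For (b) take $\bfY^l=\bfY_{\beta_l}$. If $N<\infty$, the sequences $(g_\lambda(t))_\lambda$, $t\in T_\ell$, span a space of dimension $p\le CN$. Expanding in an orthonormal basis of this space, we see that $\bfY_{\beta_l}$ on $T_\ell$ is a fixed linear image of a normal vector as in \eqref{eq:KL}, with $\abs{\mu'}^2\le\sum\mu_\lambda^2$.

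For (c) and (d) choose $b\ge2$ such that $L^d$ is of the order of $m$. Then $\abs{\Lambda_0}\le Cm\log(2m)$, and $L^{-H}$ and $L^{-d-\alpha}$ are of order $m^{-\gamma}$ and $m^{-1-2\gamma}$. In (c), give $\bfY^l$ the coefficients $a_\lambda(\beta_l)$ on $\Lambda_0$ and $a_\lambda(\beta_0)$ elsewhere. Then $\norm{\bfY^l-\bfY_{\beta_l}}_\infty\le C\Delta(1+\Gamma)b^{1/2}L^{-H}$ by Lemma~\ref{lem:wavelet}(ii). The assertion follows from \eqref{eq:coupling} and \eqref{eq:KL}.

In (d), give $\bfY^l$ the coefficients
\[
a_\lambda(\beta_l)\ \text{ on }\Lambda_0,\qquad\beta_l\tilde\xi_\lambda-\beta_0^2\mu_\lambda/2\ \text{ on }\Lambda_1,\qquad a_\lambda(\beta_0)\ \text{ elsewhere}.
\]
Lemma~\ref{lem:wavelet}(i), (ii) and (iv) imply $\|\bfY^l-\widetilde{\bfY}_{\beta_l}\|_\infty\le C(1+\Gamma)L^{-d-\alpha}$. Together with \eqref{eq:coupling} and Proposition~\ref{prop:radii} this bounds the error. The field depends on $l$ only through the coefficients in $\Lambda_0$ and through at most $Cb$ common radii, multiplied by $\beta_l$. All these rv are independent of each other and of the remaining ingredients. Each scaled radius is distributed as the length of a normal vector as in \eqref{eq:KL}, with $\mu'=0$ and $p\le CL^d$. The information is therefore at most $CbL^d$.

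Finally let $\alpha=2$, so that $W(t)=\xi\cdot t$ with a standard normal vector $\xi$. Put $v(t):=\abs t^2/2$ and $\bfY^l:=\bfY_{\beta_l}-m^{-1/2}\zeta v$, where $\zeta$ is standard normal and independent of $\xi$. This is a fixed function of $(\beta_l\xi,\ \beta_l^2+m^{-1/2}\zeta)$, so the information is at most $Cm$. For $0<x\le1$, the derivative of $E\Phi(\bfY_\beta-x^{1/2}\zeta v)$ with respect to $x$ is $\frac12E\Phi''(v,v)$. Since $(v(s)-v(t))^2\le C\Var(W(s)-W(t))$, Lemma~\ref{lem:curvature} with $\bfB=\beta\bfW$ and $u=1$ bounds its absolute value by $C\pi(h)$. The error is thus at most $C/m$.
\end{proof}

We now combine these pairs, choosing one for each threshold level.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,2]$ and $c_0\le\eta$. For all large $n$ and all $\ell\le\infty$,
\[
\risk(n,N)\ge C^{-1}r(n,N)(\log n)^{-3/2}.
\]
If $\delta<\gamma$, then also $\risk(n,N)\ge C^{-1}n^{-\delta/(1+2\delta)}$.
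\end{theorem}

\begin{proof}
For each level $c=e^{-i}$, $i\ge1$, we select a pair with error at most $\eta c^\delta$. For $c<1/n$ we always take $(\bfY_{\beta_0},\bfY_{\beta_1})$ and use $\Hel^2\le2$. For $c\ge1/n$ let $\iota(c)$ be the information of the selected pair. By Lemma~\ref{lem:glue}, definition \eqref{eq:X} yields distributions $P_l\in\mathcal P_{\beta_l}$, $l=0,1$. Revealing $(I,U)$ can only increase their Hellinger distance, and $P(I=i)\le Ce^{-i}$. Hence
\begin{equation}\label{eq:sum}
n\Hel^2(P_0,P_1)\le C+C\Delta^2\sum_{c=e^{-i}\ge1/n}nc\,\iota(c).
\end{equation}
Le Cam's two-point bound (\citealp[Chapter 2]{t09}) gives $\risk(n,N)\ge\frac\Delta4(1-\Hel^2(P_0,P_1)/2)^{2n}$. So $\risk(n,N)\ge\Delta/C$ for large $n$, provided that \eqref{eq:sum} is bounded.

Write $r=r(n,N)$ and take $\Delta:=r(\log n)^{-3/2}$. Let $c\ge1/n$. If $c^\delta\ge r/2$, we use pair (a), whose error is at most $\eta c^\delta$ for large $n$. Otherwise put
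\[
m:=\min\Big(N,\ \big(r/(2c^\delta)\big)^{1/\gamma},\ c^{-\delta/(1+2\gamma)}\Big)\in[1,n^\delta],
\]
where only the last entry is present if $\alpha=2$. At $(c,m)$ we have $r_1\le r/2$ and $r_3\le r_2$. The definition of $r$ forces $r\le r_2$, i.e.,
\[
ncm\le r^{-2}.
\]
If $m$ equals the first entry, we use pair (b). If it equals the second one, we use pair (c), whose error is then at most $Cc^\delta/\log n$. If it equals the third one, we use pair (d) with $C_1m\log n$ in place of $m$. Its error is at most $\eta c^\delta$ if the constant $C_1$ and then $n$ are large. In each case $\iota(c)\le Cm\log^2n$. The sum in \eqref{eq:sum} has at most $\log n$ terms, and so
\[
n\Hel^2(P_0,P_1)\le C+C\Delta^2r^{-2}\log^3n\le C.
\]

Now let $\delta<\gamma$ and take $\Delta:=n^{-\delta/(1+2\delta)}$. Fix $1/\gamma<s<s'<1/\delta$, and put $x:=\Delta/c^\delta$. There is a constant $x_0>0$ such that pair (a) has error at most $\eta c^\delta$ for $x\le x_0$. For $x>x_0$ we use pair (c) with $m=C_1x^s$. Since $s\gamma>1$, its error is at most $\eta c^\delta$ if $C_1$ is large, and $\iota(c)\le Cx^{s'}$. As $s'\delta<1$, summing a geometric series gives
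\[
n\Delta^2\sum_{c=e^{-i}<(\Delta/x_0)^{1/\delta}}c\,\iota(c)\le Cn\Delta^{2+1/\delta}=C.\qedhere
\]
\end{proof}

The processes in this proof use the exact generator at all but finitely many levels. By tameness and the proof of Lemma~\ref{lem:glue}, $P(\bfX>cf)-S_\beta(cf)$ then vanishes faster than any power of $c$ as $c\downarrow0$. The lower bound therefore persists if one also requires the asymptotic expansion of $P(\bfX>cf)$ assumed by \citet{af12}.

Theorems \ref{thm:upper} and \ref{thm:lower} and Lemma~\ref{lem:rate} together give our main result.

\begin{cor}\label{cor:main}
Let $d\ge1$, $\alpha\in(0,2]$, $\delta>0$ and $K>0$, and let $c_0$ be small enough. For all large $n$ and all $\ell_0\le\ell\le\infty$,
\[
C^{-1}(\log n)^{-3/2}\le\frac{\risk(n,N)}{r(n,N)}\le C(\log n)^{2+2\delta}.
\]
In particular, the following assertions hold.
\begin{itemize}
\item[(i)] For complete paths the minimax risk is $n^{-e(\delta)}$ up to logarithmic factors, with $e(\delta)$ from \eqref{eq:exponent}. If $\alpha=2$, the same is true for every $\ell\ge\ell_0$.
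\item[(ii)] If $\alpha<2$ and $\delta<\alpha/(2d)$, the minimax risk is of exact order $n^{-\delta/(1+2\delta)}$, uniformly in $\ell_0\le\ell\le\infty$.
\item[(iii)] If $\alpha<2$ and $\alpha/(2d)<\delta\le1+\alpha/d$, the minimax risk is, up to logarithmic factors,
\[
n^{-\delta/(1+2\delta)}\min(N,N_n^*)^{-(\delta-\gamma)/(1+2\delta)},\qquad N_n^*=n^{\delta d/((1+\delta)(d+\alpha))}.
\]
\end{itemize}
\end{cor}

\begin{exam}\upshape
Take $\delta=1$, as in Example~\ref{ex:msp}. The classical exponent is $1/3$, and complete paths improve it for every $\alpha$ and $d$. For $\alpha=1$ the minimax exponent is $3/8$ on the line, reached with $n^{1/4}$ sites, and $5/12$ in the plane, reached with $n^{1/3}$ sites. In the normal model of \citet{dhp06} it is $1/2$. Reducing each exceedance to its minimum, as in the point process of \citet{af12}, thus costs a power of $n$.
\end{exam}

The exact logarithmic factors for $\delta\ge\gamma$ and adaptation to an unknown $\delta$ remain open.

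\begin{thebibliography}{99}

\bibitem[Aulbach and Falk(2012)]{af12}
\textsc{Aulbach, S.}, and \textsc{Falk, M.} (2012). Local asymptotic normality in $\delta$-neighborhoods of standard generalized Pareto processes. \textit{J. Statist. Plann. Inference} \textbf{142}, 1339--1347. arXiv:1108.0921.

\bibitem[Aulbach et~al.(2013)]{afh13}
\textsc{Aulbach, S.}, \textsc{Falk, M.}, and \textsc{Hofmann, M.} (2013). On max-stable processes and the functional $D$-norm. \textit{Extremes} \textbf{16}, 255--283.

\bibitem[Benassi et~al.(1997)]{bjr97}
\textsc{Benassi, A.}, \textsc{Jaffard, S.}, and \textsc{Roux, D.} (1997). Elliptic Gaussian random processes. \textit{Rev. Mat. Iberoamericana} \textbf{13}, 19--90.

\bibitem[Brown and Resnick(1977)]{br77}
\textsc{Brown, B.~M.}, and \textsc{Resnick, S.~I.} (1977). Extreme values of independent stochastic processes. \textit{J. Appl. Probab.} \textbf{14}, 732--739.

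\bibitem[B\"ucher et~al.(2026)]{bcev26}
\textsc{B\"ucher, A.}, \textsc{Choi, Y.}, \textsc{Effertz, K.}, and \textsc{Volgushev, S.} (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

\bibitem[Buishand et~al.(2008)]{bhz08}
\textsc{Buishand, T.~A.}, \textsc{de~Haan, L.}, and \textsc{Zhou, C.} (2008). On spatial extremes: With application to a rainfall problem. \textit{Ann. Appl. Stat.} \textbf{2}, 624--642.

\bibitem[Chatterjee(2005)]{c05}
\textsc{Chatterjee, S.} (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem[Chenavier and Robert(2025)]{cr25}
\textsc{Chenavier, N.}, and \textsc{Robert, C.~Y.} (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.

\bibitem[Chernozhukov et~al.(2015)]{cck15}
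\textsc{Chernozhukov, V.}, \textsc{Chetverikov, D.}, and \textsc{Kato, K.} (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \textit{Probab. Theory Related Fields} \textbf{162}, 47--70.

\bibitem[Drees and Huang(1998)]{dh98}
\textsc{Drees, H.}, and \textsc{Huang, X.} (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \textit{J. Multivariate Anal.} \textbf{64}, 25--47.

\bibitem[Einmahl et~al.(2016)]{ekks16}
\textsc{Einmahl, J.~H.~J.}, \textsc{Kiriliouk, A.}, \textsc{Krajina, A.}, and \textsc{Segers, J.} (2016). An M-estimator of spatial tail dependence. \textit{J. R. Stat. Soc. Ser. B} \textbf{78}, 275--298.

\bibitem[Engelke et~al.(2015)]{emks15}
\textsc{Engelke, S.}, \textsc{Malinowski, A.}, \textsc{Kabluchko, Z.}, and \textsc{Schlather, M.} (2015). Estimation of H\"usler--Reiss distributions and Brown--Resnick processes. \textit{J. R. Stat. Soc. Ser. B} \textbf{77}, 239--265.

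\bibitem[Falk(2011)]{f11}
\textsc{Falk, M.} (2011). Local asymptotic normality in a stationary model for spatial extremes. \textit{J. Multivariate Anal.} \textbf{102}, 48--60.

\bibitem[de~Haan and Pereira(2006)]{dhp06}
\textsc{de~Haan, L.}, and \textsc{Pereira, T.~T.} (2006). Spatial extremes: Models for the stationary case. \textit{Ann. Statist.} \textbf{34}, 146--168.

\bibitem[Hall and Welsh(1984)]{hw84}
\textsc{Hall, P.}, and \textsc{Welsh, A.~H.} (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Ann. Statist.} \textbf{12}, 1079--1084.

\bibitem[Huser and Davison(2013)]{hd13}
\textsc{Huser, R.}, and \textsc{Davison, A.~C.} (2013). Composite likelihood estimation for the Brown--Resnick process. \textit{Biometrika} \textbf{100}, 511--518.

\bibitem[Istas and Lang(1997)]{il97}
\textsc{Istas, J.}, and \textsc{Lang, G.} (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{33}, 407--436.

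\bibitem[Kabluchko et~al.(2009)]{ksh09}
\textsc{Kabluchko, Z.}, \textsc{Schlather, M.}, and \textsc{de~Haan, L.} (2009). Stationary max-stable fields associated to negative definite functions. \textit{Ann. Probab.} \textbf{37}, 2042--2065.

\bibitem[Meyer(1992)]{m92}
\textsc{Meyer, Y.} (1992). \textit{Wavelets and Operators}. Cambridge University Press, Cambridge.

\bibitem[Robert(2020)]{r20}
\textsc{Robert, C.~Y.} (2020). Power variations for a class of Brown--Resnick processes. \textit{Extremes} \textbf{23}. arXiv:1802.09226.

\bibitem[Tsybakov(2009)]{t09}
\textsc{Tsybakov, A.~B.} (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Zhang et~al.(2023)]{zbmnw23}
\textsc{Zhang, X.}, \textsc{Blanchet, J.}, \textsc{Marzouk, Y.}, \textsc{Nguyen, V.~A.}, and \textsc{Wang, S.} (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

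\end{thebibliography}

\end{document}
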